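# Learning When to Update under Calendar Effects: A Randomized-Order Timing Bandit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss of a deployed machine learning model depends on its age, but also on the date: some days are harder for every model. We ask what such a calendar effect costs an operator who must learn when to update. We add an arbitrary bounded sequence, common to all ages, to the timing bandit of Lin, Wang, Su, and Chen. This leaves the optimal schedule unchanged, and in an ordinary bandit it would not change the order of the regret. We show that in a timing bandit it raises the minimax regret from $\tilde O(\sqrt T)$ to $\tilde\Theta(\min\{\sqrt{KT},T^{2/3}\})$, where $T$ is the horizon and $K$ is the maximum inter-update time. For $8\le K\le T^{1/3}/\log^2T$, the rate is $\Theta(\sqrt{KT})$, with no logarithmic factor. Our algorithm plays update intervals in random order. A design in the frequency domain then compares all candidate intervals at once, without bias and with bounded mean-square error, in $O(K)$ slots.

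## I. Introduction

Retraining a model is expensive, and so is serving a stale one. Lin et al. [1] model this trade-off as a *consecutive* multi-armed bandit. Pulling arm $k$ means keeping the model for $k$ slots, which reveals its degradation cost at ages $1,\dots,k$. One long interval thus evaluates all shorter ones, and they use this to obtain regret $\tilde O(\sqrt{KT})$.

This reasoning requires the expected cost to depend on age alone. Weekends and changes in the request mix violate that assumption, and the experiments in [1] already show signs of dependence on calendar time. Between updates, age and calendar time advance together. An operator who retrains every Monday cannot tell whether six-day-old models are bad or Sundays are hard.

In this paper, we ask: *can the best update interval be learned under an arbitrary additive calendar effect, and at what price?* Our **contributions** are as follows.

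▷ In Sec. III, we formulate the problem and check that periodic updating remains optimal, up to one update cost, even for an operator who knows the calendar effect.

▷ In Sec. IV-A, we prove a lower bound of $\Omega(\min\{\sqrt{KT},T^{2/3}/\log T\})$. We also show that deterministic policies have linear regret, and that a calendar effect that reacts to past decisions forces regret $\Omega(T^{2/3})$ even for constant $K$.

▷ In Sec. IV-B, we give an algorithm with regret $O(\min\{\sqrt{KT},T^{2/3}\})$. For $T\ge K^3$, it also has a logarithmic gap-dependent bound. The rate of [1] therefore survives every fixed calendar effect, and for long horizons it becomes optimal.

**TABLE I: Regret of timing bandits.**

| Calendar effect | Policies | Regret |
|---|---|---|
| None | All | $\tilde O(\sqrt{KT})$ [1]; $\tilde O(\sqrt T)$ (Appendix G) |
| Fixed in advance **(this work)** | Deterministic | $\Theta(T)$ |
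| Fixed in advance **(this work)** | All | $\tilde\Theta(\min\{\sqrt{KT},T^{2/3}\})$ |
| Reactive **(this work)** | All | $\Omega(T^{2/3})$ |

## II. Related Work

Our starting point is [1]. Related stationary problems include timing security updates with side observations [2] and controlling renewal processes [3]. Separating age from calendar time is a classical concern of age–period–cohort analysis [4]. There the ages are observed, whereas our operator chooses them and pays for the choice.

The closest nonstationary timing model is that of Tripathi and Modiano [5]. They allow adversarial costs, divide time into epochs, and force an update at the end of each epoch. As computed in [1], their bandit guarantee is $\tilde O(K\sqrt T)$. Their benchmark also makes the forced updates, so it can be worse than the best periodic schedule by an amount linear in $T$. Our costs are more structured, and we obtain smaller regret against the unrestricted optimum.

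Additive terms common to all actions appear in semiparametric bandits [6], [7]. Krishnamurthy et al. [7] show that deterministic policies fail there, while randomization removes even an adaptive term at essentially no cost. Their estimator centers a freely chosen action in each round. Our operator can only increase the age by one or reset it, and we prove that the cost is then polynomial. Switchback experiments [8] handle carryover by randomizing over blocks of time. A block that holds whole cycles of either of two intervals can, however, need order $K^2$ slots.

We borrow several tools. Our swap identity is Smith's interchange argument from scheduling [9], used as an estimator. Our design uses the optimality argument of Kiefer and Wolfowitz [10], and our phase-dependent confidence levels follow the idea of [11]. The lower bound adapts the multi-scale random walk of Dekel et al. [12]. We give that walk bounded increments of unequal sizes, which avoids a logarithmic loss in the $\sqrt{KT}$ regime.

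## III. Model and Problem Formulation

### A. System Model

There are $T\ge2$ slots and a maximum age $K\le T$. The age starts at $a_1=1$. At the beginning of each slot $t\ge2$, the operator either updates or keeps the model. An update costs $C(a_{t-1})$ and sets $a_t=1$. Otherwise $a_t=a_{t-1}+1$, which may not exceed $K$. A *cycle* of length $k$, or a pull of arm $k$, is a run of ages $1,\dots,k$ followed by an update.

**Update Cost.** The function $C:[K]\to[0,1]$ is known and non-decreasing.

**Degradation Cost.** In slot $t$, the operator pays and observes $y_t\in[0,1]$. Conditionally on the past and on the operator's random choices so far, its mean is

$$g(a_t)+s_t. \tag{1}$$

The *age effect* $g:[K]\to[0,1]$ is unknown and non-decreasing. The *calendar effect* $(s_t)$ is an unknown sequence, fixed in advance, such that $g(a)+s_t\in[0,1]$ for all $a$ and $t$. In particular, $|s_t|\le1$. We assume neither smoothness nor periodicity. The model of [1], with its cost bounds normalized to one, has $s\equiv0$.

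### B. Optimal Solution and Performance Metrics

Define

$$\bar g_k=\frac1k\sum_{a=1}^kg(a),\qquad \mu_k=\bar g_k+\frac{C(k)}k,\qquad \mu^*=\min_{k\in[K]}\mu_k .$$

The benchmark of [1, Theorem 1] carries over.

**Lemma 1.** *The least expected total cost of a policy that knows $g$ and $s$ lies between $T\mu^*+\sum_ts_t-1$ and $T\mu^*+\sum_ts_t$.*

The proof is in Appendix A. We measure regret against $T\mu^*+\sum_t s_t$, so that

$$R(T)=\mathbb E\Big[\sum_{t=1}^Tg(a_t)+\sum_{t\ge2:\,a_t=1}C(a_{t-1})\Big]-T\mu^*. \tag{2}$$

The calendar effect cancels in (2) and matters only through the feedback. The minimax regret is

$$R^*(K,T)=\sup_C\ \inf_{\text{policy}}\ \sup_{g,\,s,\,\text{noise}}R(T).$$

Policies know $K$, $T$ and $C$. They may randomize and may decide slot by slot. All implicit constants below are absolute.

## IV. Algorithm and Regret Analysis

### A. The Price of a Calendar Effect

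A calendar effect that varies on the time scale of a cycle can imitate aging. A whole cycle then carries about as much information as one noisy sample. The operator can try to expose the imitation by updating at an unexpected moment and measuring the drop in cost. Fluctuations on all shorter scales hide most of this drop as well.

**Theorem 2.** *There are constants $c,T_0>0$ such that, for $T\ge T_0$ and $8\le K\le T$,*

$$R^*(K,T)\ge c\min\Big\{\sqrt{KT},\ \frac{T^{2/3}}{\log T}\Big\}.$$

*This holds even when $y_t=g(a_t)+s_t$ is observed without noise. For the constant update cost $C\equiv1/4$, the same bound holds after division by $(\log K)^{3/2}$.*

For comparison, regret $\tilde O(\sqrt T)$ is achievable for every $K$ when $s\equiv0$ (Appendix G). The next result shows that a square-root rate needs both a randomized policy and a calendar effect that does not react to it.

**Proposition 3.** *Let $K\ge8$.*

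*(a) Every deterministic policy has regret at least $T/256-1$ on some instance.*

*(b) If $s_t$ may depend on $a_{t-1}$, every policy has regret (2) at least $T^{2/3}/320-1$ on some instance.*

We prove both results in Appendix B.

**Challenges.** To match Theorem 2, we must cancel the calendar effect in $O(K)$ slots, although different periods rarely realign that soon. We must compare all arms in those slots, since testing them one at a time loses a further factor of $K$ in sample size. Finally, we must play only arms that are still candidates, since any other arm may be much more costly.

### B. Our Proposed Algorithm

We use two experiments, which we call blocks. Each starts with a fresh model and draws an independent uniform sign $\eta\in\{\pm1\}$. Within a block, $Y_j$ denotes the cost observed in its $j$-th slot. Expectations are conditional on everything before the block.

**Swap Block.** To compare arms $k<L$, let $\ell=k\lfloor L/k\rfloor\in(L/2,L]$. If $\eta=1$, play arm $L$ once and then arm $k$ for $\ell/k$ cycles. If $\eta=-1$, play these two parts in the opposite order. Output

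$$Z=\frac{2\eta}{\ell L}\sum_{j=1}^{\ell+L}\Big(j-\frac{\ell+L+1}2\Big)Y_j. \tag{3}$$

The two orders have the same expected total cost. They differ in when the cost is incurred, and (3) measures that difference.

**Lemma 4.** *For every calendar effect, $\mathbb EZ=\bar g_k-\bar g_L$ and $|Z|\le9/8$.*

**Rotation Block.** Let $G\subseteq(L/2,L]$ be a set of at least two arms, with largest arm $L$, and let $G'=G\setminus\{L\}$. Draw $J$ from a distribution $q$ on $G'$, specified below. Play the cycles $(L,L,J)$ if $\eta=1$ and $(J,L,L)$ if $\eta=-1$. In either case, slots $L+1,\dots,2L$ contain each age in $[L]$ once. The second order rotates these ages by $J$.

Let $\omega=e^{2\pi\mathrm i/L}$ and $b_k(n)=1-\omega^{nk}$. Let $\mathcal N$ be the set of $n\in[L-1]$ such that $b_k(n)\ne0$ for some $k\in G'$. A rotation by $J$ reveals little about frequency $n$ when $b_J(n)$ is small. To balance the frequencies, choose $q$ to maximize the concave function

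$$\sum_{n\in\mathcal N}\frac{\log Q(n)}{|1-\omega^n|^2},\qquad\text{where } Q(n)=\sum_{k\in G'}q_k|b_k(n)|^2. \tag{4}$$

With $\hat Y(n)=\frac1L\sum_{j=1}^LY_{L+j}\,\omega^{-nj}$, output for every $k\in G$

$$Z_k=\operatorname{Re}\sum_{n\in\mathcal N}\frac{\omega^nb_k(n)}{k(1-\omega^n)}\cdot\frac{2\eta\,b_J(n)\hat Y(n)}{Q(n)}. \tag{5}$$

If $G=\{L\}$, the block is empty and outputs $Z_L=0$.

**Lemma 5.** *For every calendar effect, $\mathbb EZ_k=\bar g_k-\bar g_L$. The averages $\bar Z_k$ over $m$ rotation blocks satisfy*

$$\mathbb E\max_{k\in G}\big|\bar Z_k-(\bar g_k-\bar g_L)\big|^2\le\frac6m .$$

The maximum is inside the expectation, yet the bound depends on neither $|G|$ nor $L$.

**Sweep.** Fix a cap $\kappa\le K$, an active set $\mathcal A\subseteq[\kappa]$, and an integer $m\ge1$. Split $\mathcal A$ into the groups

$$G_r=\mathcal A\cap(\kappa2^{-r-1},\kappa2^{-r}],\qquad r\ge0 .$$

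Call the largest arm of a nonempty group its *leader*. For each nonempty $G_r$, run $m_r=\lceil m2^{r/2}\rceil$ rotation blocks. Also run $m_r$ swap blocks between its leader and the next smaller leader, if there is one.

For $k\in G_r$, let $D_k$ be its averaged rotation output plus the averaged swap outputs along the chain of leaders from $\max\mathcal A$ down to the leader of $G_r$.

**Lemma 6.** *A sweep plays only arms in $\mathcal A$, lasts at most $35m\kappa$ slots, and satisfies*

$$\mathbb E\max_{k\in\mathcal A}\big|D_k-(\bar g_k-\bar g_{\max\mathcal A})\big|^2\le\frac{625}m .$$

Lemmas 4–6 are proved in Appendices C–E. Algorithm 1 uses sweeps to eliminate arms, and is stopped when slot $T$ ends.

**Algorithm 1: Randomized-Order Elimination with cap $\kappa$**

1. Set $\mathcal A=[\kappa]$ and $P=\lceil\log_2\sqrt{T/\kappa}\rceil$.
2. **For** phases $p=0,\dots,P$:
   - Run $4(P-p)+1$ sweeps on $\mathcal A$ with $m=5000\cdot4^p$.
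   - For each $k\in\mathcal A$, let $\hat\mu_k$ be the median of its values $D_k$, plus $C(k)/k$.
   - Remove every $k$ with $\hat\mu_k>\min_{j\in\mathcal A}\hat\mu_j+2\cdot2^{-p}$.
3. Play any remaining arm repeatedly.

**Theorem 7.** *With $\kappa=\min\{K,\lceil T^{1/3}\rceil\}$, Algorithm 1 satisfies, on every instance,*

$$R(T)=O\big(\min\{\sqrt{KT},\ T^{2/3}\}\big).$$

*If $\kappa=K$, it also satisfies $R(T)=O(K\log T/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive value of $\mu_k-\mu^*$.*

The proof is in Appendix F. For $T\ge T_0$ and $K\ge8$, Theorems 2 and 7 determine $R^*(K,T)$ within a factor $O(\log T)$. They give $R^*(K,T)=\Theta(\sqrt{KT})$ when $K\le T^{1/3}/\log^2T$.

## V. An Illustrative Example

Take $K=3$, $g\equiv1/2$, $C\equiv1/4$, and no noise. The model never degrades, and $(\mu_1,\mu_2,\mu_3)=(3/4,5/8,7/12)$. Let $s$ repeat the pattern $(-1/4,-1/4,1/4)$.

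The algorithm of [1] starts by playing arm 3. It sees the costs $(1/4,1/4,3/4)$ in every cycle, so its unnormalized estimates are $(1/2,3/8,1/2)$. After $O(\log T)$ cycles it discards the optimal arm. Every other arm loses at least $1/24$ per slot.

A swap block for arms 2 and 3 instead produces the ages $(1,2,3,1,2)$ or $(1,2,1,2,3)$, and computes $-2Y_1-Y_2+Y_4+2Y_5$. The calendar effect contributes equally under both orders. The two values therefore differ by $g(1)+g(2)-2g(3)=6(\bar g_2-\bar g_3)$, which here is correctly zero.

## VI. Conclusion

A calendar effect does not change when a model should be updated, but it makes that interval polynomially harder to learn. Randomizing the order of candidate intervals attains the optimal rate $\tilde\Theta(\min\{\sqrt{KT},T^{2/3}\})$. We have not determined the exact logarithmic factor for $K>T^{1/3}/\log^2T$. Our constants are not optimized, and evaluation on real traces remains future work.

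## Appendix

### A. Proof of Lemma 1

Let $r(k)=k(\mu_k-\mu^*)\ge0$. Split any schedule into cycles of lengths $k_1,\dots,k_u$ summing to $T$, where the last cycle pays no update cost. The bracket in (2), minus $T\mu^*$, equals

$$\sum_{i=1}^ur(k_i)-C(k_u)\ \ge\ \sum_{i=1}^ur(k_i)-1. \tag{6}$$

This gives the lower bound.

Apart from the calendar effect, a full cycle of arm $k$ costs $k\mu_k$. If the horizon cuts it off after $a\le k$ slots, it costs $a\bar g_a\le a\mu_k$, since $g$ is non-decreasing. Hence, if $k(t)$ is the arm being played in slot $t$,

$$R(T)\le\mathbb E\sum_{t=1}^T(\mu_{k(t)}-\mu^*). \tag{7}$$

Always playing an optimal arm gives the upper bound. □

### B. Proofs of Theorem 2 and Proposition 3

Let $B=2^d$ with $8B\le K$. Put $\gamma=1/(16B)$ and let $0<\Delta\le\gamma$. Call an update *early* if it ends a cycle of length at most $2B$.

**Step 1: Two pairs of instances.** Each pair consists of age effects $g_\pm$ with values in $[1/2,3/4]$ and a common update cost. We will verify that their functions $r_\pm$ from Appendix A satisfy

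$$r_+(a)+r_-(a)\ge\frac{\Delta a}8\ \text{ for all }a,\qquad r_\pm(a)\ge\frac1{16}\ \text{ for }a\le2B. \tag{8}$$

*Pair I.* Let $g_\pm=g_0\pm\Delta\varphi$, where

$$\varphi(a)=\max\Big\{0,1-\frac{|a-1-B|}B\Big\},\qquad g_0(a)=\frac12+\frac{\Delta\min\{a-1,2B\}}B+\frac{\mathbf 1\{a>8B\}}8 .$$

Both $g_+$ and $g_-$ are non-decreasing. Set $C(a)=(2B+1)\Delta+1/4$ for $a\le4B$, and $C(a)=(2B+1)\Delta+1/2$ otherwise. These costs lie in $[0,1]$.

Let $\lambda=1/2+2\Delta+\gamma$ and $E(a)=\sum_{j\le a}g_0(j)+C(a)-\lambda a$. Summation gives $E(a)\ge1/8$ for $a\le2B$, and

$$E(a)=\begin{cases}\gamma(4B-a),&2B\le a\le4B,\\ \gamma(8B-a),&4B<a\le8B,\\ (1/8-\gamma)(a-8B),&a>8B.\end{cases}$$

The sum $\Phi(a)=\sum_{j\le a}\varphi(j)$ lies in $[0,B]$ and equals $B$ for $a\ge2B$. Relative to the rates $\lambda+\Delta/8$ and $\lambda-\Delta/4$, the excess costs of a cycle under $g_+$ and $g_-$ are respectively

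$$r_+(a)=E(a)+\Delta\big(\Phi(a)-a/8\big),\qquad r_-(a)=E(a)-\Delta\big(\Phi(a)-a/4\big).$$

For $a\le2B$, both are at least $1/8-\Delta B\ge1/16$. For $a\ge2B$, the formula for $E$ and $\Delta\le\gamma\le1/16$ show that both are nonnegative, with $r_+(8B)=r_-(4B)=0$. The two rates are therefore the optimal ones. Since $r_++r_-=2E+\Delta a/8$, (8) holds.

*Pair II.* Let $C\equiv1/4$. Let $g_\pm(a)$ equal $1/2$ for $a\le4B$, equal $1/2+\gamma\pm\Delta$ for $4B<a\le8B$, and equal $3/4$ beyond. Again $g_+-g_-=2\Delta\varphi$, now with $\varphi(a)=\mathbf 1\{4B<a\le8B\}$.

Relative to the rates $1/2+\gamma$ and $1/2+\gamma-\Delta/2$, the excess costs are

$$\big(r_+(a),r_-(a)\big)=\begin{cases}\big(\gamma(4B-a),\ \gamma(4B-a)+\Delta a/2\big),&a\le4B,\\ \big(\Delta(a-4B),\ \Delta(8B-a)/2\big),&4B\le a\le8B.\end{cases}$$

Beyond $8B$, each grows by at least $3/16$ per slot. So these rates are optimal, and (8) holds.

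**Step 2: A testing bound.** Consider two environments with age effects $g_\pm$ from one pair, and possibly random calendar effects. Fix the policy's random seed. Let $P_t^\pm$ be the conditional laws of $y_t$ given the earlier observations, and put

$$h_t=1-\int\sqrt{dP_t^+\,dP_t^-}.$$

For $N>0$, let $\tau$ be the first slot whose update brings the number of early updates above $N$. Set $\tau=T+1$ if there is none.

*Claim. If $\sum_{t<\tau}h_t\le1/200$ for every seed and observation sequence, then the regrets in the two environments satisfy*

$$\max\{R_+,R_-\}\ge\frac{\min\{N,\Delta T\}}{20}-1. \tag{9}$$

To prove this, replace the observations from slot $\tau$ on by a dummy symbol. The event $\{\tau\le t\}$ is determined before $y_t$ is observed.

Given any history, the Hellinger affinity of the two laws of the remaining observations is at least one minus the supremum of the remaining sum of the $h_t$. This follows by backward induction from $(1-h)(1-S)\ge1-h-S$. The two stopped laws thus have affinity $A\ge199/200$, and total variation distance at most $\sqrt{1-A^2}\le1/10$.

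Let $W_\pm$ be the sum of $r_\pm$ over the cycles that cover slots $1,\dots,\tau-1$. These are nonnegative functions of the stopped observations. By (8), $W_++W_-\ge N/8$ if $\tau\le T$, and $W_++W_-\ge\Delta T/8$ otherwise. Integrating against the minimum of the two laws gives

$$\mathbb E_+W_++\mathbb E_-W_-\ge\frac9{10}\cdot\frac{\min\{N,\Delta T\}}8 .$$

Averaging over the seed and using (6) proves (9).

**Step 3: The calendar effect.** Let $U_t$ be independent with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt f)')^2=\pi^2/4$. Therefore

$$1-\int\sqrt{f(u)f(u-z)}\,du=\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-z)}\big\|_2^2\le\frac{\pi^2z^2}8. \tag{10}$$

The *level* $v(t)$ of slot $t$ is the largest $v\le d$ such that $2^v$ divides $t-1$. If $v(t)<d$, its parent is $\rho(t)=t-2^{v(t)}$, which has a higher level. Define

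$$\sigma_v=\frac1{64}\Big(2^{-(d-v)/4}+\frac1{d+1}\Big),\qquad s_t=\begin{cases}\sigma_dU_t,&v(t)=d,\\ s_{\rho(t)}+\sigma_{v(t)}U_t,&v(t)<d.\end{cases}$$

Then $|s_t|\le\sum_{v=0}^d\sigma_v<1/8$, so every realization is admissible. Let $y_t=g_\pm(a_t)+s_t$.

Given the earlier observations, $y_t$ is a translate of $\sigma_{v(t)}U_t$ in each environment. The two translations differ by $2\Delta\delta_t$, where $\delta_t=\varphi(a_t)-\varphi(a_{\rho(t)})$ below level $d$, and $\delta_t=\varphi(a_t)$ at level $d$. By (10),

$$h_t\le5\Delta^2\delta_t^2/\sigma_{v(t)}^2,\qquad|\delta_t|\le1. \tag{11}$$

**Step 4: Proof of Theorem 2.** For large $T$, let $B$ be the largest power of two not exceeding $\min\{K/8,\ T^{1/3}/(\log_2T)^2\}$. Use Pair I with

$$\Delta=10^{-4}\sqrt{B/T},\qquad N=\frac T{B(d+1)^3}.$$

Since $B^3(d+1)^6\le T$, we have $\Delta\le\gamma$ and $N\ge\sqrt{BT}\ge\Delta T$.

The function $\varphi$ vanishes at age 1 and at all ages above $2B$. Hence $|\varphi(a_t)-\varphi(a_{t-1})|\le1/B$ unless slot $t$ begins with an early update.

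There are at most $T/2^v$ slots of level $v<d$, and their intervals $(\rho(t),t]$ are disjoint. Among those with $t<\tau$, at most $N$ intervals contain an early update. For the others, $|\delta_t|\le2^v/B$. There are also at most $2T/B$ slots of level $d$. So at every level,

$$\sum_{t<\tau:\ v(t)=v}\delta_t^2\le\frac{2T}B\,2^{v-d}+N .$$

We bound $\sigma_v$ below by its first summand for the first term, and by its second summand for the second term. Then (11) gives

$$\sum_{t<\tau}h_t\le5\cdot64^2\Delta^2\Big(\frac{2T}B\sum_{v=0}^d2^{(v-d)/2}+N(d+1)^3\Big)\le40\cdot64^2\,\frac{\Delta^2T}B<\frac1{200}.$$

By (9), one environment has regret $\Omega(\sqrt{BT})$ on average over $s$, and hence for some fixed $s$. By the choice of $B$, this is the first bound.

For constant update cost, use Pair II with the same $B$ and $N$, and divide $\Delta$ by $(d+1)^{3/2}$. Now $\varphi(a_t)$ changes value at most twice for each cycle longer than $4B$, and never otherwise. Thus $\sum_{v(t)=v}\delta_t^2\le2T/B$ at every level, and

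$$\sum_th_t\le10\cdot64^2(d+1)^3\Delta^2T/B<1/200 .$$

Since $d+1\le\log_2K$, (9) gives the second bound. □

**Step 5: Proof of Proposition 3.** Use Pair I with $B=1$, so that $\varphi(a)=\mathbf 1\{a=2\}$.

(a) We adapt the idea of [7, Proposition 1]. Let $\Delta=1/16$, and let $(a_t)$ be the ages that the policy produces when every observation is $1/2$. The sequences $s^\pm_t=1/2-g_\pm(a_t)$ are admissible and fixed in advance. Without noise, both instances produce exactly these observations and ages. By (6) and (8), $R_++R_-\ge T/128-2$.

(b) Let $\Delta=T^{-1/3}/16$ and use Bernoulli costs. Set $s_1=0$ and $s_t^\pm=\mp\Delta\,\mathbf 1\{a_{t-1}=1\}$. The two conditional means agree unless $a_{t-1}=a_t=1$. That case is an early update, the means are $1/2\mp\Delta$, and $h_t=1-\sqrt{1-4\Delta^2}\le4\Delta^2$. Apply (9) with $N=1/(800\Delta^2)\ge\Delta T$. □

### C. Proof of Lemma 4

Let $S$ be the sum in (3). Both orders occupy the same slots, so the calendar effect cancels from

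$$\mathbb E[2\eta S]=\mathbb E[S\mid\eta=1]-\mathbb E[S\mid\eta=-1].$$

Changing $\eta$ from $-1$ to $1$ delays the short cycles, whose age effects sum to $\ell\bar g_k$, by $L$ slots. It advances the long cycle, whose age effects sum to $L\bar g_L$, by $\ell$ slots. Hence $\mathbb E[2\eta S]=\ell L(\bar g_k-\bar g_L)$.

The positive weights in $S$ sum to at most $(\ell+L)^2/8$, and the weights are symmetric about zero. Since $Y_j\in[0,1]$ and $L/2<\ell\le L$, we get $|Z|\le(\ell+L)^2/(4\ell L)\le9/8$. □

### D. Proof of Lemma 5

**The design.** Write $w_n=|1-\omega^n|^{-2}$. The objective (4) is upper semicontinuous and is finite at the uniform distribution. So a maximizer exists, and it has $Q(n)>0$ on $\mathcal N$. At the maximizer, the derivative toward the point mass at any $k\in G'$ is nonpositive. This gives

$$\sum_{n\in\mathcal N}w_n\frac{|b_k(n)|^2}{Q(n)}\le\sum_{n\in\mathcal N}w_n\le\sum_{n=1}^{L-1}\frac1{4\sin^2(\pi n/L)}=\frac{L^2-1}{12}. \tag{12}$$

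The bound also holds for $k=L$, since $b_L=0$. Write (5) as $Z_k=\operatorname{Re}\sum_{n\in\mathcal N}u_k(n)X(n)$, where

$$u_k(n)=\frac{\omega^nb_k(n)}{k(1-\omega^n)\sqrt{Q(n)}},\qquad X(n)=\frac{2\eta\,b_J(n)\hat Y(n)}{\sqrt{Q(n)}}.$$

By (12) and $k>L/2$, we have $\|u_k\|_2^2\le1/3$ for every $k\in G$.

**The mean.** Let $\hat g(n)=\frac1L\sum_{j=1}^Lg(j)\omega^{-nj}$. Define $\hat s(n)$ in the same way from the calendar effect in block slots $L+1,\dots,2L$. These slots depend on neither $J$ nor $\eta$.

The age in slot $L+j$ is $j$ if $\eta=1$, and is congruent to $j-J$ modulo $L$ if $\eta=-1$. Therefore

$$\mathbb E[\hat Y(n)\mid J,\eta]=\hat s(n)+\begin{cases}\hat g(n),&\eta=1,\\ \omega^{-nJ}\hat g(n),&\eta=-1.\end{cases} \tag{13}$$

It follows that $\mathbb E[2\eta\hat Y(n)\mid J]=\overline{b_J(n)}\,\hat g(n)$, and so $\mathbb EX(n)=\sqrt{Q(n)}\,\hat g(n)$.

Fourier inversion, $\hat g(0)=\bar g_L$, and a geometric sum give

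$$\bar g_k-\bar g_L=\sum_{n=1}^{L-1}\frac{\omega^nb_k(n)}{k(1-\omega^n)}\,\hat g(n).$$

The terms outside $\mathcal N$ vanish, so the right side equals $\mathbb EZ_k$.

**The error.** The observation noise is a martingale difference sequence with conditional variance at most $1/4$. With (13), this gives

$$\mathbb E\big[|\hat Y(n)|^2\mid J,\eta\big]\le2|\hat g(n)|^2+2|\hat s(n)|^2+\frac1{4L}.$$

The right side does not depend on $J$, and $\mathbb E|b_J(n)|^2=Q(n)$. By Parseval's identity,

$$\mathbb E\|X\|_2^2\le4\,(2+2+1/4)=17 .$$

The conditional mean of $X$ is the same vector in every block, whatever the history. The centered vectors of successive blocks are therefore orthogonal in $L^2$, and the average over $m$ blocks satisfies $\mathbb E\|\bar X-\mathbb EX\|_2^2\le17/m$. By the Cauchy–Schwarz inequality, simultaneously for all $k\in G$,

$$\big|\bar Z_k-(\bar g_k-\bar g_L)\big|^2\le\tfrac13\|\bar X-\mathbb EX\|_2^2 .$$

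Taking the maximum over $k$ and then the expectation proves the lemma. □

### E. Proof of Lemma 6

By construction, all blocks use only active arms. One rotation block and one swap block of group $r$ together take at most $5\kappa2^{-r}$ slots. Since $m_r\le2m2^{r/2}$, the sweep lasts at most $10m\kappa\sum_{r\ge0}2^{-r/2}\le35m\kappa$ slots.

The means of the terms in $D_k$ telescope to $\bar g_k-\bar g_{\max\mathcal A}$. The largest error is thus at most the sum, over groups, of the largest rotation error and the absolute swap error. Centered swap outputs are martingale differences, so their average has $L^2$ norm at most $9/(8\sqrt{m_r})$ by Lemma 4. By Lemma 5 and Minkowski's inequality, the largest error has $L^2$ norm at most

$$\frac{\sqrt6+9/8}{\sqrt m}\sum_{r\ge0}2^{-r/4}\le\frac{25}{\sqrt m}.\qquad\square$$

### F. Proof of Theorem 7

For the analysis, continue the process beyond $T$ with $s_t=0$, so that every phase is completed. Let $\mu^\dagger=\min_{k\le\kappa}\mu_k$, and call $\mu_k-\mu^\dagger\in[0,2]$ the *gap* of arm $k\le\kappa$.

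**Accuracy.** Call a sweep in phase $p$ *accurate* if all its errors are at most $2^{-p}$. By Lemma 6 and Markov's inequality, a sweep is inaccurate with conditional probability at most $1/8$. The phase *fails* if more than half of its $n_p=4(P-p)+1$ sweeps are inaccurate. A union bound over subsets of sweeps shows that this has probability at most

$$2^{n_p}8^{-n_p/2}\le4^{p-P}.$$

If the phase does not fail, each $\hat\mu_k$ is within $2^{-p}$ of $\mu_k-\bar g_{\max\mathcal A}$. Every best active arm then survives, and every survivor is within $4\cdot2^{-p}$ of it. By induction, if no phase before $p$ fails, all arms active in phase $p$ or later have gap at most $8\cdot2^{-p}$.

**Regret within the cap.** Let $\Gamma=\mathbb E\sum_{t\le T}(\mu_{k(t)}-\mu^\dagger)$. If all gaps vanish, then $\Gamma=0$. Otherwise, let $\delta$ be the smallest positive gap, and let $p_0$ be the largest $p\le P$ with $8\cdot2^{-p}\ge\delta$. Put $e_p=8\cdot2^{-p}$ for $p\le p_0$, and $e_p=0$ for $p>p_0$. The gap bound above then improves to $e_p$.

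We charge each phase up to the first failure at rate $e_p$. If the first failure is in phase $p$, we charge all later slots at rate $e_p$. If no phase fails, we charge the final stage at rate $e_P$. Since $T4^{-P}\le\kappa$,

$$\begin{aligned}\Gamma&\le\sum_{p=0}^Pe_p\big(175000\,\kappa4^pn_p+T4^{p-P}\big)+e_PT\\ &=O\Big(\kappa\sum_{p\le p_0}2^p(P-p+1)\Big)=O\big(\kappa2^{p_0}(P-p_0+1)\big).\end{aligned}$$

We have $2^{p_0}(P-p_0+1)\le2^P\le2\sqrt{T/\kappa}$ and $2^{p_0}\le8/\delta$. Hence

$$\Gamma=O\big(\min\{\sqrt{\kappa T},\ \kappa\log T/\delta\}\big).$$

**The cap.** If $\kappa=K$, then $\mu^\dagger=\mu^*$ and $\sqrt{KT}=O(T^{2/3})$, so (7) gives both claims.

Otherwise, $\kappa=\lceil T^{1/3}\rceil<K$. For every $k>\kappa$, monotonicity gives $\mu_\kappa\le\bar g_k+1/\kappa\le\mu_k+1/\kappa$. Thus $\mu^\dagger\le\mu^*+1/\kappa$, and (7) yields $R(T)\le\Gamma+T/\kappa=O(T^{2/3})$. In this case $T^{2/3}\le\sqrt{KT}$, which completes the proof. □

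### G. The Case without a Calendar Effect

We include this bound only for comparison and do not claim it as new. To our recollection, a later version of [1] obtains a bound of the same order.

Let $s\equiv0$, $\kappa=\min\{K,\lceil\sqrt T\rceil\}$ and $P=\lceil\log_2\sqrt T\rceil$. In phase $p$ of Algorithm 1, replace the sweeps by $\lceil m/L\rceil$ pulls of each leader $L$, where $m=\lceil3\cdot4^p\ln T\rceil$. Estimate $\bar g_k$ by averaging the first $k$ observations of each pull of its leader.

Each estimate uses at least $m/2$ observations. By the Azuma–Hoeffding inequality and a union bound, all estimates in all phases have error at most $2^{-p}$ with probability at least $1-2/T$. Phase $p$ lasts at most $m(1+\log_2\kappa)+2\kappa$ slots. The gap and cap bounds of Appendix F then give $R(T)=O(\sqrt T\log^2T)$. □
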